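\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{,}{,}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Why ABC model choice can be inconsistent: a proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) compares models through a summary of the data. \citet{rmp} showed that
the resulting Bayes factor can have a finite, positive, almost sure limit, even when the summary is minimal
sufficient in each model. Their proofs integrate the sampling density of the summary against the prior. We give
a proof that uses neither this density nor any integration, by treating the parameter as one more of the random
inputs that generate the data. The argument also corrects the value of the limit in their main result, on
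Poisson and geometric models: for data with mean $\theta_0$ it is $(1+\theta_0)^2e^{-\theta_0}$, without the
printed factor $1/\theta_0$.

\medskip\noindent\textbf{Keywords}: ABC, Bayes factor, model choice, sufficiency, exchangeability.
\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, ABC offers a way to carry out Bayesian
inference: keep those simulations whose summary falls near the observed one \citep{tavare,pritchard}. Counting
the simulations kept from each of two models gives an estimate of the Bayes factor. \citet{grelaud} justified
this practice for Gibbs random fields, and \citet{didelot} showed how to build summaries that are sufficient
across models by passing to an encompassing model.

\citet{rmp} proved that sufficiency within each model is not enough. Their Lemma~1 compares Poisson and geometric
samples through their sum, and shows that the Bayes factor tends to a constant instead of to $0$ or $\infty$.
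Their Lemma~2 does the same for two normal models. The proofs identify the distribution of the sum given the
parameter, and then evaluate a Gamma, a Beta and a Gaussian integral. The first lemma is restated in
\citet{rcmp}, and \citet{luciano} again use conjugacy to obtain the marginal likelihoods in that example. The
general theory is due to \citet{mprr}. Under four regularity assumptions, it gives the order in probability of
such Bayes factors, but not their almost sure limits. The conjugate calculation is thus the simplest earlier
proof we know.

In this paper, we prove both lemmas without that calculation. Poisson, geometric and normal samples are generated
from exponential, uniform and normal inputs, and the priors in the two lemmas are, in the same order, exponential,
uniform and normal. The parameter can therefore be placed among the inputs. In the two discrete models, it only
remains to ask where it stands in their ordering, which symmetry answers. In the normal models, variances add.

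These devices are classical. The ranking of uniforms is the billiard argument that goes back to \citet{bayes},
and the race between Poisson processes is a textbook one; see \citet{blitzstein} for both. We claim only their
use to shorten the present proof. We also point out that the constant printed in Lemma~1 of \citet{rmp}, and in
the arXiv version of \citet{rcmp}, is wrong unless $\theta_0=1$. We prove that lemma with the correct constant
and under the same hypotheses. Its conclusion of inconsistency stands.

Section~\ref{sec:abc} recalls what ABC model choice converges to, Section~\ref{sec:limits} proves the two lemmas,
and Section~\ref{sec:end} concludes.

\section{The target of ABC model choice}\label{sec:abc}

This section fixes notation and recalls, with their short derivations, two facts from \citet{didelot} and
\citet{rmp}. Let $\by=(y_1,\ldots,y_n)$ be the data and $\eta$ the summary. Write $\PP_i$ for the law of a
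pseudo-sample $\bz$ obtained by drawing a parameter from the prior of model $i$ and then simulating from that
model. Let $m_i$ be the density of $\eta(\bz)$ under $\PP_i$, with respect to a counting or Lebesgue measure
$\nu$. The Bayes factor based on the summary is
$$
B^\eta_{12}(\by)=m_1(\eta(\by))\big/m_2(\eta(\by))\,.
$$

ABC proposes each model with probability $1/2$ and accepts $\bz$ when $\eta(\bz)$ lies in the closed ball $A$ of
radius $\epsilon>0$ around $\eta(\by)$. Suppose that $m_2$ is positive and $m_1/m_2$ is continuous, as they will
be below. By the law of large numbers, the ratio of the two acceptance counts tends to
\begin{equation}\label{eq:average}
B^\epsilon_{12}(\by)=\int_A m_1\,\mathrm{d}\nu\Big/\int_A m_2\,\mathrm{d}\nu
\;\in\;\Big[\inf_A\frac{m_1}{m_2}\,,\ \sup_A\frac{m_1}{m_2}\Big]
\end{equation}
as the number of proposals grows. This in turn tends to $B^\eta_{12}(\by)$ as $\epsilon\to0$, so unlimited
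computation delivers $B^\eta_{12}$.

If $\eta$ is sufficient in model $i$, the likelihood of $\by$ is that of $\eta(\by)$ times a factor $g_i(\by)$
free of the parameter. This factor is unchanged by averaging over the prior. When $\eta$ is sufficient in both
models, the Bayes factor based on all the data is therefore
$B_{12}(\by)=\{g_1(\by)/g_2(\by)\}\,B^\eta_{12}(\by)$. The question is whether $B^\eta_{12}$ can still find the
true model once $g_1/g_2$ has been dropped.

\section{Finite limits}\label{sec:limits}

From now on the summary is $S(\by)=y_1+\cdots+y_n$. The models are the Poisson $\mathcal{P}(\lambda)$, the
geometric $\mathcal{G}(p)$ with masses $(1-p)p^k$, $k\ge0$, and the normal $\mathcal{N}(\mu,\sigma^2)$ with
$\sigma$ known.

In each of them $S$ is minimal sufficient, by the usual argument. The likelihood has the form
$h(\by)\,C(t)\,t^{S(\by)}$ with $h>0$, where $t$ is $\lambda$, $p$ or $e^{\mu/\sigma^2}$. Hence $S$ is sufficient
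by the factorisation theorem \citep{lehmann}. By the same theorem, the likelihood ratio between two distinct
values of $t$ is almost everywhere a function of any sufficient statistic, and this ratio determines $S$.

\subsection{Poisson against geometric}

\begin{lemma}\label{lem:count}
Let model 1 be $\mathcal{P}(\lambda)$ with the exponential prior $\lambda\sim\mathcal{E}(1)$, and let model 2 be
$\mathcal{G}(p)$ with the uniform prior $p\sim\mathcal{U}(0,1)$. If the $y_j$ are iid, from any distribution on
$\{0,1,2,\ldots\}$ with finite mean $\theta_0$, then
$$
\lim_{n\to\infty}B^\eta_{12}(\by)=(1+\theta_0)^2\,e^{-\theta_0}\quad\text{a.s.}
$$
\end{lemma}

The limit is positive and finite, so $B^\eta_{12}$ is inconsistent whichever of the two models is true.

\begin{proof}
For model 1, run $n+1$ independent unit-rate Poisson processes, labelled $0,\ldots,n$. Let $\lambda$ be the first
arrival time of process $0$, and $z_j$ the number of arrivals of process $j$ before that time. Then
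$\bz\sim\PP_1$, and $S(\bz)\ge s$ exactly when none of the first $s$ arrivals overall has label $0$. By lack of
memory and symmetry, successive labels are independent and uniform, so
\begin{equation}\label{eq:race}
\PP_1(S\ge s)=\Big(\frac{n}{n+1}\Big)^{s},\qquad s=0,1,\ldots
\end{equation}

For model 2, take $p,U_1,U_2,\ldots$ iid uniform on $(0,1)$ and call trial $k$ a success if $U_k>p$. Let $z_j$ be
the number of failures between successes $j-1$ and $j$. Then $\bz\sim\PP_2$, and $S(\bz)\ge s$ exactly when the
first $n+s-1$ trials contain fewer than $n$ successes. This says that $p$ is one of the $n$ largest of the $n+s$
iid numbers $p,U_1,\ldots,U_{n+s-1}$, so
\begin{equation}\label{eq:rank}
\PP_2(S\ge s)=\frac{n}{n+s}\,,\qquad s=0,1,\ldots
\end{equation}

Subtract consecutive tails. Whenever $s/n\to\theta_0$,
\begin{equation}\label{eq:masses}
n\,m_1(s)=\Big(\frac{n}{n+1}\Big)^{s+1}\longrightarrow e^{-\theta_0},
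\qquad
n\,m_2(s)=\frac{n}{n+s}\cdot\frac{n}{n+s+1}\longrightarrow\frac{1}{(1+\theta_0)^{2}}\,.
\end{equation}
By the strong law of large numbers, this applies almost surely to $s=S(\by)$.
\end{proof}

The two tails explain the constant. They say that $S(\bz)$ is distributed as
$\lfloor\lambda/\log(1+1/n)\rfloor$ in model 1 and as $\lfloor np/(1-p)\rfloor$ in model 2. In law, the simulated
summary is just a prior draw of the mean, $\lambda$ or $p/(1-p)$, multiplied by about $n$ and rounded down.
Accordingly, the two limits in \eqref{eq:masses} are the prior densities of the mean at $\theta_0$.

Since our constant differs from the printed one, here is an independent check of $m_1$, which can also replace
the Poisson processes in the proof. For $0\le u\le1$,
$$
\EE_1\big[u^{S}\big]=\EE\big[e^{-n(1-u)\lambda}\big]=\frac{1}{n+1-nu}
=\sum_{s\ge0}\frac{n^s}{(n+1)^{s+1}}\,u^s\,,
$$
in agreement with \eqref{eq:masses}. Equation (3) of \citet{rmp} gives instead $s^{-1}(1+1/n)^{-s}$, which is
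undefined at $s=0$ and sums to $\log(n+1)$ over $s\ge1$. It lacks a factor $s/(n+1)$, and this accounts for the
extra $1/\theta_0$ in their limit.

\subsection{Normal against normal}

\begin{lemma}\label{lem:normal}
For $i=1,2$, let model $i$ be $\mathcal{N}(\mu,\sigma_i^2)$, with $\sigma_i>0$ known and with the prior
$\mu\sim\mathcal{N}(0,a^2)$, $a>0$. If the $y_j$ are iid with finite mean $\theta_0$, then
$$
\lim_{n\to\infty}B^\eta_{12}(\by)=1\quad\text{a.s.}
$$
\end{lemma}

The finite variance assumed in the original statement is not needed.

\begin{proof}
Under $\PP_i$ we may write $S(\bz)/n=a\xi_0+\sigma_i(\xi_1+\cdots+\xi_n)/n$ with $\xi_0,\ldots,\xi_n$ iid standard
normal. Hence $n\,m_i(s)$ is the $\mathcal{N}(0,a^2+\sigma_i^2/n)$ density at $s/n$. Whenever $s/n\to\theta_0$, it
tends for both $i$ to the $\mathcal{N}(0,a^2)$ density at $\theta_0$, which is positive. By the strong law, this
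applies almost surely to $s=S(\by)$.
\end{proof}

Both proofs give the limit of $m_1(s)/m_2(s)$ along every sequence of possible values of the sum with
$s/n\to\theta_0$. By the bounds in \eqref{eq:average}, both lemmas therefore hold for $B^{\epsilon_n}_{12}$ as
well, for any tolerances $\epsilon_n=o(n)$ on the sum.

\section{Conclusion}\label{sec:end}

In both comparisons, the Bayes factor that ABC targets converges to the ratio of the prior densities of the mean,
evaluated at the true mean. No other feature of the distribution of the data survives. In
Lemma~\ref{lem:count}, geometric data with mean $1$ give the limit $4/e>1$, and Poisson data with mean $3$ give
$16/e^3<1$. In either case the wrong model is almost surely preferred for all large $n$.

The symmetry argument depends on the particular priors of the two lemmas, as does the conjugate calculation that
it replaces. For other priors and summaries, the appropriate tool remains the criterion of \citet{mprr}.

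\end{document}
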